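# Safe screening beyond the square root of the gap for sparse multi-task and multi-class models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Safe screening rules remove variables that are provably zero in a sparse estimator. The GAP Safe sphere and its refinements require a strongly concave dual objective, and their radius is of order $\sqrt{\mathcal G}$, where $\mathcal G$ is the duality gap. We construct a safe sphere for $\ell_1$ and $\ell_1/\ell_2$ regularized models with *arbitrary* closed convex losses. It uses proximal evaluations and one matrix inversion for the problem restricted to the current support. For almost all data its radius is $o(\sqrt{\mathcal G})$. It is $O(\mathcal G)$ for the multi-task Lasso, for logistic, multinomial and Poisson regression, and for every semi-algebraic loss, smooth or not. Under Gaussian noise, we also show that the usual sphere test is safe with high probability with an explicit radius linear in $\mathcal G$, at no extra cost. This order is optimal for that test.

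## 1 Introduction

Solvers for sparse models become faster when inactive variables are removed early. Safe rules [2] do this without error, by locating a dual solution in a simple region. Dynamic rules [3] update the region during the optimization, and the duality gap makes it converge [4]. For multi-task and multi-class models, Ndiaye, Fercoq, Gramfort and Salmon [1, Theorem 3] proved that, if the losses have $1/\gamma$-Lipschitz gradients, every feasible pair $(\Theta,B)$ with gap $\mathcal G$ satisfies

$$\|\widehat\Theta-\Theta\|\le\sqrt{2\mathcal G/(\gamma\lambda^2)}.\tag{1}$$

Later work extended (1) to other penalties [5], replaced $\gamma$ by a local constant [6], refined the region for least squares [7], and improved the dual point [9]. To our knowledge, the best sphere under the assumptions of [1] is the RYU ball [8], which divides the radius by a factor between $\sqrt2$ and $2$. These guarantees are all of order $\sqrt{\mathcal G}$, and all need curvature of the dual objective.

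Hinge, quantile and Euclidean norm losses have no such curvature. There are rules for particular non-smooth losses [2, 10], and linear programs have classical enclosures and termination tests [11, 12]. We know of no converging safe sphere for general convex losses.

We remove the smoothness assumption and improve the order. Our rule:

- is safe for every closed convex loss and all data;
- has radius $o(\sqrt{\mathcal G})$ for almost all data;
- has radius $O(\mathcal G)$ for almost all data in the standard models, including the four of [1];
- certifies when the exact support has been found, a question raised in the conclusion of [1].

Several ingredients are borrowed. We use Robinson's normal map [13] and Steffensen's derivative-free Newton step [21]. Enclosing a solution near a Newton point is standard in verified computation [14], where it relies on bounds for derivatives or slopes over a region. Here these bounds are replaced by finitely many monotonicity inequalities, in the spirit of Minty [15].

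Our genericity argument is related to Mignot's theorem [16] and to the semi-algebraic results of [17]. As observed in [17], strong regularity can fail for every parameter value when the function is merely convex. Our analysis therefore uses differentiability at one point only. The probabilistic test is related to the smoothed analysis of termination in linear programming [18].

Section 2 presents the rules and their guarantees, and Section 3 specializes them. The longer proofs are in Appendix A.

## 2 Safe rules for arbitrary convex losses

### 2.1 Model and notations

The design $X\in\mathbb R^{n\times p}$ has columns $x^{(j)}$, and $q$ is the number of tasks or classes. We write $B_j$ for the $j$-th row of a matrix $B$. Norms are Euclidean or Frobenius, except that linear maps carry the operator norm. For $\lambda>0$ we minimize

$$P_\lambda(B)=f(XB)+\lambda\Omega(B),\qquad f(Z)=\sum_{i=1}^nf_i(Z_i),\qquad\Omega(B)=\sum_{j=1}^p\|B_j\|$$

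over $B\in\mathbb R^{p\times q}$. The losses $f_i:\mathbb R^{1\times q}\to\mathbb R\cup\{+\infty\}$ are only assumed proper, closed and convex. The dual problem is to maximize $D_\lambda(\Theta)=-f^*(-\lambda\Theta)$ over

$$\Delta_X=\{\Theta\in\mathbb R^{n\times q}:\ \|x^{(j)\top}\Theta\|\le1\text{ for all }j\}.$$

For $v=(\Theta,B)$, set $\mathcal G(v)=P_\lambda(B)-D_\lambda(\Theta)$ if $\Theta\in\Delta_X$, and $\mathcal G(v)=+\infty$ otherwise. This function is convex and non-negative. A pair is *feasible* if its gap is finite and *optimal* if its gap is zero. Standard facts of convex analysis can be found in [19].

### 2.2 Basic properties

Define a convex function $h$ and a skew-symmetric linear map $K$ by

$$h(\Theta,B)=\lambda^{-1}f^*(-\lambda\Theta)+\Omega(B),\qquad K(\Theta,B)=(XB,-X^\top\Theta).$$

Then $\mathcal G(v)/\lambda=h(v)+h^*(-Kv)$. The optimal pairs are the zeros of the maximal monotone operator $T=\partial h+K$, that is, the solutions of

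$$-\lambda\widehat\Theta\in\partial f(X\widehat B),\qquad X^\top\widehat\Theta\in\partial\Omega(\widehat B).\tag{2}$$

The proximal map of $h$ is $\pi(A,C)=(\pi_1(A),\pi_2(C))$, where

$$\pi_1(A)_i=A_i+\operatorname{prox}_{f_i/\lambda}(-A_i),\qquad\pi_2(C)_j=(1-1/\|C_j\|)_+\,C_j.$$

It is 1-Lipschitz. Since $\xi-\pi(\xi)\in\partial h(\pi(\xi))$, the *normal map* $\Phi$ satisfies

$$\Phi(\xi):=\xi-(I-K)\pi(\xi)\ \in\ T(\pi(\xi)).\tag{3}$$

Optimal pairs $\hat v$ correspond to zeros $\hat\xi$ of $\Phi$, through $\hat\xi=(I-K)\hat v$ and $\hat v=\pi(\hat\xi)$.

**Definition 1.** An optimal pair $\hat v$ is *regular* if $\pi$ is differentiable at the point $\hat\xi$ and $D\Phi(\hat\xi)$ is invertible. We then set

$$\omega(u)=\sup_{0<\|\zeta\|\le u}\frac{\|\pi(\hat\xi+\zeta)-\pi(\hat\xi)-D\pi(\hat\xi)\zeta\|}{\|\zeta\|},\qquad\omega(0)=0.$$

Thus $\omega(u)\to0$ as $u\to0$, and $\omega(u)=O(u)$ if $\pi$ is $C^2$ near $\hat\xi$. Regularity allows $f$ to be non-differentiable at $X\widehat B$.

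**Lemma 1.** *A regular optimal pair $\hat v$ is the only optimal pair. Moreover, there is a constant $C$ such that $\|v-\hat v\|\le C\sqrt{\mathcal G(v)}$ whenever $\mathcal G(v)$ is small enough.*

### 2.3 Spheres as safe regions

If one optimal pair exists, its dual component satisfies (2) together with every primal solution. So if $\|\widehat\Theta-c\|\le r$ for some optimal pair, the usual sphere test applies:

$$\|x^{(j)\top}c\|+r\|x^{(j)}\|<1\quad\Longrightarrow\quad\widehat B_j=0\ \text{ for every solution }\widehat B.\tag{4}$$

For comparison, suppose that the gradients are $1/\gamma$-Lipschitz, and let $\Theta_B=-\nabla f(XB)/\lambda$. The RYU ball [8, Theorem 4.1] has center $(\Theta+\Theta_B)/2$ and squared radius $\mathcal G/(\gamma\lambda^2)-\|\Theta-\Theta_B\|^2/4$. Strong convexity of $f^*$ gives $\mathcal G\ge\frac{\gamma\lambda^2}2\|\Theta-\Theta_B\|^2$. Hence, for every feasible pair,

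$$\frac{\mathcal G}{2\gamma\lambda^2}\le r_{\rm RYU}^2\le\frac{\mathcal G}{\gamma\lambda^2}.\tag{5}$$

### 2.4 Description of the rule

**Finding a radius.** By (3), each evaluation of $\Phi$ gives a point in the graph of $T$, and hence a half-space containing all optimal pairs. If the normals of these half-spaces are close to the signed coordinate directions, their intersection is bounded. Write $\mathcal U=\{\pm e_1,\dots,\pm e_N\}$ for these directions in $\mathbb R^N$.

**Lemma 2.** *Let $T$ be maximal monotone on $\mathbb R^N$, let $c\in\mathbb R^N$ and $t>0$, and let $g_e\in T(v_e)$ for each $e\in\mathcal U$. Set*

$$\beta=\max_e\|g_e-te\|,\qquad m=\max_e\langle g_e,v_e-c\rangle.$$

*If $\beta<t/\sqrt N$, then $T$ has a zero, and all its zeros lie within distance $m/(t/\sqrt N-\beta)$ of $c$.*

*Proof.* Let $\mu\ge0$ and $-\mu v\in T(v)$. Choose $e$ with $\langle e,v-c\rangle\ge\|v-c\|/\sqrt N$. Monotonicity gives $\langle g_e+\mu v,v_e-v\rangle\ge0$, so

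$$(t/\sqrt N-\beta)\|v-c\|\le\langle g_e,v-c\rangle\le m+\mu\langle v,v_e-v\rangle\le m+\tfrac\mu4\|v_e\|^2.$$

The case $\mu=0$ is the distance bound. For each $\mu>0$ such a $v$ exists by Minty's theorem [15]. These points stay bounded as $\mu\to0$. The graph of $T$ is closed, so any cluster point is a zero. ∎

**Finding a center.** We take one finite-difference Newton step for $\Phi$. The same matrix then tells us where to evaluate $\Phi$ to obtain $g_e\approx te$. All increments are proportional to the current residual, which is why differentiability at $\hat\xi$ alone will suffice.

**The rule summarized.** The input is any pair $v=(\Theta,B)$, feasible or not.

1. Let $S=\{j:\|B_j+x^{(j)\top}\Theta\|>1\}$ and $N=(n+|S|)q$. Denote by $K_S,\pi_S,\Phi_S$ the maps of the problem restricted to the columns in $S$.
2. Let $\xi_0=(I-K_S)(\Theta,B_S)$ and $\tau=\|\Phi_S(\xi_0)\|$. If $\tau=0$, set $\xi_1=\xi_0$. Otherwise set
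$$Me_k=\frac{\Phi_S(\xi_0+\tau e_k)-\Phi_S(\xi_0)}\tau\quad(1\le k\le N),\qquad\xi_1=\xi_0-M^{-1}\Phi_S(\xi_0).$$
Report failure if $M$ is singular.
3. Let $c=(c_\Theta,c_B)=\pi_S(\xi_1)$ and $\delta=\|\Phi_S(\xi_1)\|$. If $\delta=0$, set $r=0$ and go to Step 5.
4. Let $t=2\sqrt N\delta$ and $\xi_e=\xi_1+tM^{-1}e$ for $e\in\mathcal U$. Let $\beta=\max_e\|\Phi_S(\xi_e)-te\|$. Report failure if $\beta\ge2\delta$. Otherwise set
$$r=\frac{\max_e\langle\Phi_S(\xi_e),\,\pi_S(\xi_e)-c\rangle}{2\delta-\beta}.\tag{6}$$
5. If $\|x^{(j)\top}c_\Theta\|+r\|x^{(j)}\|<1$ for all $j\notin S$, return $(c,r)$, with $c_B$ padded by zero rows. Otherwise report failure.

We put $r=+\infty$ in case of failure. Our main result is the following.

**Theorem 1.** *Let the $f_i$ be proper, closed and convex.*

*(i) Whenever the rule returns $(c,r)$, some optimal pair lies within distance $r$ of $c$. In particular $\|\widehat\Theta-c_\Theta\|\le r$, and every solution vanishes outside $S$.*

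*(ii) Let $\hat v$ be a regular optimal pair. There are $C,\varepsilon_0>0$ such that, for every input with $\varepsilon=\|v-\hat v\|\le\varepsilon_0$, the rule succeeds, $S$ is the support of $\widehat B$, and $r\le C\varepsilon\,\omega(C\varepsilon)$. Consequently, uniformly over feasible pairs as $\mathcal G\to0$,*

$$r=o(\sqrt{\mathcal G}),\qquad\text{and}\qquad r=O(\mathcal G)\ \text{ if $\pi$ is $C^2$ near $\hat\xi$.}$$

**Remark 1.** The computable quantity $\|\Theta-c_\Theta\|+r$ bounds the left side of (1) and exceeds it by at most $2r$. If $\|(c_B)_j\|>r$ for all $j\in S$, the enclosed solution has support exactly $S$. Under (ii), this check succeeds once the gap is small enough.

**Remark 2.** Besides two products with $X^\top$, the rule uses at most $3N+2$ evaluations of $\Phi_S$ and $O(N^3)$ arithmetic operations. It is therefore more expensive than (1), although the extra work involves only the columns in $S$. For smooth losses, the better order comes from recentering, and further Newton steps followed by (1) could also reach it. Without dual curvature, (1) is unavailable at any accuracy, whereas (6) still applies.

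### 2.5 Almost every problem is regular

Write $f_i(z)=\ell_i(z-Y_i)$ with $Y\in\mathbb R^{n\times q}$. In regression, $Y$ holds the responses. In classification, the labels are part of $\ell_i$, and $Y$ is an offset of the scores, usually zero. "Almost every" refers to Lebesgue measure.

**Theorem 2.** *Fix $\lambda>0$ and proper closed convex functions $\ell_i$.*

*(a) For almost every $(X,Y)$, every optimal pair is regular.*

*(b) If the $\ell_i$ are finite and $C^2$, the same holds for every $Y$ and almost every $X$.*

*(c) If $q=1$, then for every $Y$ and almost every $X$, every optimal pair with $\widehat B\ne0$ is regular.*

*One may add the conclusion that $\pi$ is $C^2$ near $\hat\xi$: in (a) and (c) if the $\ell_i$ are semi-algebraic, and in (b) if they are $C^3$.*

In (a) and (b), the proof shows that the directions of the columns may be arbitrary. Only their norms need be generic.

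### 2.6 A linear test at no extra cost

The constants in Theorem 1 depend on the instance. For noisy responses there is a companion result with explicit constants, which needs no matrix inversion. Its safety is probabilistic.

Assume that the $\ell_i$ are bounded below and that the optimal value is finite for every $Y$. Let $\widehat S$ be the union of the supports of all solutions.

**Theorem 3.** *Fix $X$, $\lambda$, $\bar Y$ and $\sigma>0$, and let $Y=\bar Y+\sigma Z$, where $Z$ has independent standard Gaussian entries. Let $0<a\le1$, and let $s>0$ satisfy $\mathbb E|\widehat S|\le s\le p$. With probability at least*

$$1-as\Big(\sqrt q+\sqrt{2\log(p/s)}+2\Big),$$

*the following holds simultaneously for all feasible pairs and all $j$:*

$$\|x^{(j)\top}\Theta\|+\frac{\mathcal G(\Theta,B)}{a\sigma\lambda}\,\|x^{(j)}\|<1\quad\Longrightarrow\quad j\notin\widehat S.\tag{7}$$

*Conversely, on every instance with a non-zero solution, (7) fails for some feasible pair if $\mathcal G/(a\sigma\lambda)$ is replaced by a function of the gap that is $o(\mathcal G)$.*

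The choice $s=p$ is always allowed. The theorem concerns the test itself: the ball of radius $\mathcal G/(a\sigma\lambda)$ around $\Theta$ need not contain $\widehat\Theta$.

## 3 Special cases of interest

### 3.1 Smooth regression and classification

The Lasso, multi-task, logistic and multinomial losses are $C^\infty$. So is the Poisson loss $e^z-y_iz$ with $y_i\ge0$, whose gradient is not Lipschitz. These losses are finite and bounded below, so optimal pairs exist, and Theorem 2(b) applies for all responses or labels. Regularity has a familiar meaning here.

**Proposition 1.** *For these five models, an optimal pair is regular if and only if $\widehat B$ is the unique solution and $\|x^{(j)\top}\widehat\Theta\|<1$ outside its support.*

For the four models of [1], keep the smaller of our sphere and the RYU ball. The resulting radius is never worse than that of [1] or [8]. On a regular instance, Theorem 1 for small gaps and (5) for the remaining gaps give a constant $C$ such that

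$$\min(r,r_{\rm RYU})\le C\,\mathcal G\qquad\text{for all feasible pairs.}$$

### 3.2 Non-smooth regression and classification

The Euclidean loss $\|z-Y_i\|$, the entrywise absolute and quantile losses, and the multi-class hinge loss are semi-algebraic. So is the indicator of $\{Y_i\}$, which gives multi-task basis pursuit. Theorems 1 and 2(a) give $r=O(\mathcal G)$ for almost all data admitting an optimal pair. For the multi-class hinge loss, a generic offset means an arbitrarily small perturbation of the margins.

When $q=1$, Theorem 2(c) needs no offset. For the hinge, quantile and squared losses, $\pi$ is then piecewise affine. Differentiability at $\hat\xi$ makes it affine nearby, so $r=0$ for small gaps. This recovers finite termination, as known for linear programs [12].

| Loss | Bound (1) | Radius of Theorem 1 | Data |
|---|---|---|---|
| Squared, logistic, multinomial | order $\sqrt{\mathcal G}$ | $O(\mathcal G)$ | all $Y$, a.e. $X$ |
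| Poisson | needs a local constant | $O(\mathcal G)$ | all $Y$, a.e. $X$ |
| Semi-algebraic, non-smooth | not applicable | $O(\mathcal G)$ | a.e. $(X,Y)$ |
| Arbitrary closed convex | not applicable in general | $o(\sqrt{\mathcal G})$ | a.e. $(X,Y)$ |

Table 1: Safe radii as $\mathcal G\to0$.

## 4 Conclusion

A converging safe sphere does not require a smooth loss, and its radius can be of smaller order than the square root of the gap. Safety in Theorem 1 is unconditional in exact arithmetic. Its rates hold on regular instances, and we claim none on the exceptional null set. We have not run numerical experiments. Exploiting the block structure of $M$ to lower the cost is a natural next step.

# Supplementary Material

## A Proofs

### A.1 The gap controls the distance (Lemma 1)

Let $v$ be feasible, $\xi=(I-K)v$ and $u=\pi(\xi)$. We have

$$h(v)\ge h(u)+\langle\xi-u,v-u\rangle,\qquad h^*(-Kv)\ge-\langle Kv,u\rangle-h(u).$$

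Adding these and using $\langle Kv,v\rangle=0$ gives $\mathcal G(v)/\lambda\ge\|v-u\|^2$. Since $\Phi(\xi)=(I-K)(v-u)$,

$$\|\Phi(\xi)\|\le\|I-K\|\sqrt{\mathcal G(v)/\lambda}.$$

By regularity, $\|\xi-\hat\xi\|\le\kappa\|\Phi(\xi)\|$ near $\hat\xi$ for some $\kappa$. By skew-symmetry, $\|v-\hat v\|\le\|\xi-\hat\xi\|$. So there are $C,\varrho>0$ such that $\|v-\hat v\|^2\le C^2\mathcal G(v)$ whenever $\|v-\hat v\|\le\varrho$.

As $\mathcal G$ is convex and vanishes at $\hat v$, it is at least $\varrho^2/C^2$ outside this ball. Both claims follow. ∎

### A.2 Safety and rate (Theorem 1)

**(i)** The restricted problem has an optimal pair $(\widehat\Theta,\widehat B_S)$ within distance $r$ of $c$. If $\delta=0$, this follows from (3). Otherwise it follows from Lemma 2 with $v_e=\pi_S(\xi_e)$ and $g_e=\Phi_S(\xi_e)$.

Step 5 gives $\|x^{(j)\top}\widehat\Theta\|<1$ for $j\notin S$. The pair padded with zeros therefore satisfies (2) for the full problem, and (4) applies.

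**(ii)** The map $\pi_2$ is not differentiable where a row has norm one. Hence $\|\widehat B_j+x^{(j)\top}\widehat\Theta\|\ne1$ for all $j$. By (2), this norm exceeds one exactly on the support of $\widehat B$. So $S$ equals that support for small $\varepsilon$.

Near $\hat\xi$, the rows of $\pi_2$ outside $S$ vanish. Thus $D\Phi(\hat\xi)$ is block triangular, with diagonal blocks $L=D\Phi_S(\hat\xi_S)$ and the identity. In particular $L$ is invertible. Write

$$\Phi_S(\xi)=L(\xi-\hat\xi_S)+R(\xi),\qquad\|R(\xi)\|\le\|I-K\|\,\omega(\|\xi-\hat\xi_S\|)\,\|\xi-\hat\xi_S\|.$$

Near $\hat\xi_S$, the quantities $\|\Phi_S(\xi)\|$ and $\|\xi-\hat\xi_S\|$ are within a constant factor of each other. All implied constants below depend only on the instance.

Let $d_k=\|\xi_k-\hat\xi_S\|$ for $k=0,1$. Then $d_0=O(\varepsilon)$ and $\tau\asymp d_0$. If $\tau=0$, then $d_1=r=0$, and only Step 5 remains to be checked. Otherwise, let $\bar\omega=\omega(C_1\varepsilon)$, where $C_1$ is a fixed constant large enough that all evaluation points below lie within $C_1\varepsilon$ of $\hat\xi_S$.

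*The center.* Since $\tau\asymp d_0$,

$$\|(M-L)e_k\|=\frac{\|R(\xi_0+\tau e_k)-R(\xi_0)\|}\tau=O(\bar\omega).$$

For small $\varepsilon$, the matrix $M$ is therefore invertible and $\|M^{-1}\|\le2\|L^{-1}\|$. The identity

$$\xi_1-\hat\xi_S=M^{-1}\big((M-L)(\xi_0-\hat\xi_S)-R(\xi_0)\big)$$

gives $\delta\asymp d_1=O(\varepsilon\bar\omega)$.

*The radius.* If $\delta=0$, then $r=0$. Otherwise $\|\xi_e-\hat\xi_S\|=O(\delta)$, and

$$\Phi_S(\xi_e)-te=\Phi_S(\xi_1)+t(L-M)M^{-1}e+R(\xi_e)-R(\xi_1).$$

Hence $\beta\le(1+O(\bar\omega))\delta\le3\delta/2$ for small $\varepsilon$, and Step 4 succeeds. As $\pi_S$ is 1-Lipschitz, the numerator in (6) is at most $(t+\beta)\,t\|M^{-1}\|=O(\delta^2)$. Therefore $r=O(\delta)=O(\varepsilon\bar\omega)$.

*The final test.* We have $\|c_\Theta-\widehat\Theta\|\le d_1\to0$ and $r\to0$, while $\|x^{(j)\top}\widehat\Theta\|<1$ for $j\notin S$. So Step 5 succeeds for small $\varepsilon$. The rates in terms of $\mathcal G$ follow from Lemma 1. ∎

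### A.3 Generic regularity (Theorem 2)

We use Rademacher's theorem and the area formula [20, Chapter 3] in the following form.

**Fact.** A locally Lipschitz map from an open subset of $\mathbb R^k$ to $\mathbb R^k$ is differentiable almost everywhere. It maps null sets to null sets. It also maps the set where its derivative exists and is singular to a null set.

**The kernel of $D\Phi$.** Given an optimal pair, set

$$U_j=x^{(j)\top}\widehat\Theta,\qquad\eta_j=\|\widehat B_j\|,\qquad E=\{j:\|U_j\|=1\}.$$

Then $\widehat B_j=\eta_jU_j$. If $\eta_j>0$ for all $j\in E$, then $\pi_2$ is smooth near the second component of $\hat\xi$. Assume this, and assume that $\pi_1$ is differentiable at the first component.

Let $(\dot A,\dot C)\in\ker D\Phi(\hat\xi)$. Put $(\dot\Theta,\dot B)=D\pi(\hat\xi)(\dot A,\dot C)$ and $\dot U_j=x^{(j)\top}\dot\Theta$. The kernel equations are

$$\dot A-\dot\Theta+X\dot B=0,\qquad\dot C_j-\dot B_j=\dot U_j.\tag{8}$$

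For $j\notin E$ we have $\dot B_j=0$. For $j\in E$ we have locally

$$C_j-\pi_2(C)_j=\frac{C_j}{\|C_j\|},\qquad\pi_2(C)_j=(\|C_j\|-1)\frac{C_j}{\|C_j\|}.$$

Differentiating gives scalars $\dot\eta_j$ such that

$$\langle U_j,\dot U_j\rangle=0,\qquad\dot B_j=\dot\eta_jU_j+\eta_j\dot U_j\qquad(j\in E).\tag{9}$$

If $\dot A=0$ and $\dot\eta=0$, then $\dot\Theta$, $\dot B$ and $\dot C$ vanish too. To prove regularity, it thus suffices to show that $(\dot A,\dot\eta)=0$.

**Parametrization.** Write $x^{(j)}=d_j/\sqrt{w_j}$ with $d_j\in\mathbb R^n$ and $w_j>0$. The exceptional sets in the theorem are projections of Borel sets, hence Lebesgue measurable. By Fubini's theorem, it suffices to prove that they are null in the variables $(d,w,Y)$ for (a), and $(d,w)$ for (b) and (c).

Let $\rho$ be the map $\pi_1$ for $Y=0$. In general, $\pi_1(A)=\rho(A+Y)$. With $W=\widehat\Theta-X\widehat B+Y$, an optimal pair satisfies

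$$\widehat\Theta=\rho(W),\qquad Y=W-\rho(W)+X\widehat B.\tag{10}$$

Let $\mathcal N$ be a Borel null set outside which $\rho$ is differentiable.

**(a)** Fix the $d_j$ and a set $E$. On $\mathbb R^{n\times q}\times\mathbb R^E$, define

$$\Psi(W,\nu)=\Big(W-\rho(W)+\sum_{j\in E}\nu_jd_jd_j^\top\rho(W),\ \ \big(\|d_j^\top\rho(W)\|^2\big)_{j\in E}\Big).$$

This map is locally Lipschitz between spaces of equal dimension. By (10), an optimal pair with this set $E$ satisfies $\Psi(W,\nu)=(Y,w_E)$ for $\nu_j=\eta_j/w_j$.

By the Fact, for almost every $(Y,w_E)$, every preimage has $W\notin\mathcal N$, all $\nu_j\ne0$, and $D\Psi$ invertible. Equations (8) and (9) then apply, and they say that

$$D\Psi(W,\nu)\big(\dot A,(\dot\eta_j/w_j)_{j\in E}\big)=0.$$

So $(\dot A,\dot\eta)=0$. There are finitely many sets $E$, which proves (a).

**(b)** Now $\rho$ is $C^1$ and $D\rho=H(I+H)^{-1}$, where $H\succeq0$ is a Hessian of the loss divided by $\lambda$. Write $\Psi=(\Psi_1,\Psi_2)$, and let $Q$ be left multiplication by $\sum_j\nu_jd_jd_j^\top$. Then

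$$\partial_W\Psi_1=(I+QH)(I+H)^{-1}.$$

For $\nu\ge0$ this is invertible, because a product of two positive semidefinite operators has non-negative eigenvalues.

Fix $Y$. By the implicit function theorem, the points with $\Psi_1=Y$ and $\nu\ge0$ are covered by countably many $C^1$ graphs $W=W(\nu)$. Apply the Fact to each map $\nu\mapsto\Psi_2(W(\nu),\nu)$. Its derivative is the Schur complement of $\partial_W\Psi_1$ in $D\Psi$.

Hence, for almost every $w_E$, every preimage of $(Y,w_E)$ with $\nu\ge0$ has all $\nu_j>0$ and $D\Psi$ invertible. For $E=\emptyset$, invertibility is immediate. We conclude as in (a).

**(c)** Fix $Y$, a set $E$, an index $l\in E$, and the $d_j$ for $j\ne l$. For $(W,b)\in\mathbb R^n\times\mathbb R^E$ with $b_l\ne0$, define

$$\tilde d_l=\frac1{b_l}\Big(Y-W+\rho(W)-\sum_{j\in E\setminus\{l\}}b_jd_j\Big),\qquad\tilde d_j=d_j\quad(j\ne l),$$

$$\widetilde\Psi(W,b)=\Big(\tilde d_l,\ \big((\tilde d_j^\top\rho(W))^2\big)_{j\in E}\Big).$$

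An optimal pair with this set $E$ and $\widehat B_l\ne0$ satisfies $\widetilde\Psi(W,b)=(d_l,w_E)$ for $b_j=\widehat B_j/\sqrt{w_j}$. For almost every $(d_l,w_E)$, the Fact gives $W\notin\mathcal N$, all $b_j\ne0$, and $D\widetilde\Psi$ invertible.

Put $\dot b_j=\dot B_j/\sqrt{w_j}$. By (8), the derivative of $\tilde d_l$ along $(\dot A,\dot b)$ is zero. Since $q=1$, (9) gives $\dot U_j=0$ on $E$, so the other components also have zero derivative. Thus $(\dot A,\dot b)=0$, and therefore $\dot\eta=0$. A finite union over $E$ and $l$ proves (c).

**Second-order smoothness.** If the $\ell_i$ are semi-algebraic, so is $\rho$. It is then $C^2$ outside a closed null set, which we take as $\mathcal N$. If the $\ell_i$ are $C^3$, then $\rho$ is $C^2$ everywhere by the inverse function theorem. ∎

### A.4 Regularity for smooth models (Proposition 1)

Necessity follows from Lemma 1 and the first paragraph of A.2(ii).

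For sufficiency, note that $\pi$ is smooth near $\hat\xi$, so (8) and (9) apply. With $H=\nabla^2f(X\widehat B)/\lambda$, we have $\dot\Theta=H(I+H)^{-1}\dot A$. By (8), $\dot\Theta=-HX\dot B$. Using (9),

$$-\langle X\dot B,HX\dot B\rangle=\langle\dot\Theta,X\dot B\rangle=\sum_{j\in E}\eta_j\|\dot U_j\|^2.$$

Both sides must vanish. Hence $HX\dot B=0$, $\dot\Theta=0$, and $\dot B_j=\dot\eta_jU_j$ on $E$.

In four of the models $H$ is positive definite. In the multinomial model it is positive definite on matrices whose rows sum to zero. The matrix $X\dot B$ is of this kind, because $\widehat\Theta$ is. In all cases $X\dot B=0$.

Then $(\widehat\Theta,\widehat B+t\dot B)$ satisfies (2) for small $|t|$, and uniqueness forces $\dot B=0$. By (8), $\dot A=0$ and $\dot C=0$. ∎

### A.5 The linear test (Theorem 3)

The optimal value $V(Y)$ is finite and convex, hence continuous and subdifferentiable. Subdifferentiability gives dual attainment with zero gap. Since the losses are bounded below, primal solutions exist and are locally bounded in $Y$.

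**A deterministic inequality.** For any solution $\widehat B$ and any feasible pair, the Fenchel–Young inequality gives

$$\mathcal G\ge P_\lambda(\widehat B)-D_\lambda(\Theta)\ge\lambda\sum_k\big(\|\widehat B_k\|-\langle x^{(k)\top}\Theta,\widehat B_k\rangle\big)\ge\lambda\|\widehat B_j\|\big(1-\|x^{(j)\top}\Theta\|\big).\tag{11}$$

Let $\mathcal A_j$ be the event $j\in\widehat S$. Let $\mathcal A_{j,a}$ be the event that some solution has $\|x^{(j)}\|\|\widehat B_j\|\ge a\sigma$. By (11), the implication (7) can fail for $j$ only on $\mathcal A_j\setminus\mathcal A_{j,a}$.

Zero columns are never active, so we ignore them. The set $\mathcal A_{j,a}$ is closed in $Y$, by continuity of $V$, local boundedness of solutions and lower semicontinuity of the losses. Thus $\mathcal A_j=\bigcup_k\mathcal A_{j,1/k}$ is Borel.

**Small non-zero rows are rare.** Let $d=x^{(j)}/\|x^{(j)}\|$ and $\zeta_j=d^\top Z$, a standard Gaussian vector in $\mathbb R^q$. Condition on the independent component $Z-d\zeta_j$, and regard both events as sets of values $\zeta$ of $\zeta_j$.

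For each $\zeta\in\mathcal A_j$, choose an optimal pair with $\widehat B_j\ne0$, and set

$$u(\zeta)=x^{(j)\top}\widehat\Theta=\widehat B_j/\|\widehat B_j\|.$$

Replace $\zeta$ by $\zeta+au(\zeta)$, and add $a\sigma u(\zeta)/\|x^{(j)}\|$ to $\widehat B_j$. This leaves $X\widehat B-Y$ and the direction of $\widehat B_j$ unchanged, so (2) still holds. Hence the map $J(\zeta)=\zeta+au(\zeta)$ sends $\mathcal A_j$ into $\mathcal A_{j,a}$.

The dual objective depends on $Y$ only through the term $\lambda\langle\Theta,Y\rangle$. Adding the optimality inequalities for two values of $Y$ gives $\langle\widehat\Theta-\widehat\Theta',Y-Y'\rangle\ge0$, that is,

$$\langle u(\zeta)-u(\zeta'),\zeta-\zeta'\rangle\ge0.$$

So $J$ has a 1-Lipschitz inverse on its image, and $J$ does not decrease outer Lebesgue measure.

Let $\varphi$ be the standard Gaussian density and $\psi(\zeta)=\varphi(\zeta)e^{-a\|\zeta\|-a^2/2}$. Then $\varphi(J(\zeta))\ge\psi(\zeta)$. For each $y>0$, the map $J$ therefore sends $\mathcal A_j\cap\{\psi>y\}$ into $\mathcal A_{j,a}\cap\{\varphi>y\}$. Integrating the measures of these sets over $y$ gives $\int_{\mathcal A_{j,a}}\varphi\ge\int_{\mathcal A_j}\psi$. Using $1-e^{-x}\le x$ and removing the conditioning,

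$$\mathbb P(\mathcal A_j\setminus\mathcal A_{j,a})\le\mathbb E\big[\mathbf 1_{\mathcal A_j}\,(a\|\zeta_j\|+a^2/2)\big].\tag{12}$$

**Summation.** Let $b=\sqrt{2\log(p/s)}$. Gaussian concentration, $\mathbb P(\|\zeta_j\|>\sqrt q+x)\le e^{-x^2/2}$, gives

$$\mathbb E(\|\zeta_j\|-\sqrt q-b)_+\le\sqrt{\pi/2}\;e^{-b^2/2}\le1.3\,s/p.$$

Since $\sum_j\mathbb P(\mathcal A_j)\le s$, the sum of (12) over $j$ is at most $as(\sqrt q+b+1.3+a/2)$. As $a\le1$, this proves the probability bound.

**Optimality.** Let $\widehat B_j\ne0$ and $\Theta=(1-t)\widehat\Theta$ with $0<t<1$. The value $D_\lambda(0)=\sum_i\inf\ell_i$ is finite. By (11) and concavity of $D_\lambda$,

$$0<\mathcal G(\Theta,\widehat B)\le t\,\big(V(Y)-D_\lambda(0)\big).$$

On the other hand, $\|x^{(j)\top}\Theta\|=1-t$. A radius that is $o(\mathcal G)$ would therefore discard $j$ for small $t$. ∎
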